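# Threshold Effects of Optimal Codes for Gaussian Broadcast Channels with Gaussian Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two jointly Gaussian sources are sent over a Gaussian broadcast channel with unequal noise variances, at one channel use per source pair, and each receiver wants one source. This paper asks whether an optimal code can avoid the threshold effect, a jump in a receiver's distortion when its noise exceeds the design value. At every Pareto-optimal point that uncoded transmission does not attain, either receiver can be spared, but not both. When one is spared, the least distortion of the other is determined exactly at every noise level above its design value. For independent sources, sparing the weak receiver forces the strong receiver's distortion to jump to the full source variance.

## I. Introduction

Uncoded transmission of one Gaussian source over a Gaussian channel is optimal at every noise level [1], so it has no threshold effect. For two correlated sources and two receivers, it remains optimal at low signal to noise ratio (SNR) [2]. For independent sources, it was shown in [3] that uncoded transmission is suboptimal and that a lattice-based hybrid scheme is optimal. The full distortion region was found in [4], where a different hybrid scheme meets the conditional outer bound of [2], [3] wherever uncoded transmission fails. Further optimal schemes appear in [5].

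These schemes place their thresholds differently. In [3], the weak receiver only scales its observation, while the strong receiver decodes a lattice with no noise margin. In [4], the weak receiver decodes with no margin, while the strong receiver has margin to spare. Particular hybrid schemes were analyzed under SNR mismatch in [6], [7]. Converses under bandwidth mismatch are given in [8], [9], and [9] suggests that thresholds may be unavoidable in that setting. The estimation error of the channel input for capacity-achieving broadcast codes is studied in [10]. None of these works decides whether one optimal code can spare both receivers.

In this work, we show that no code can, unless uncoded transmission is itself optimal. We also find the exact cost of sparing either receiver. The converse covers arbitrary encoders, and decoders that know the true noise level. It combines the noisy copy of the source used in [8] with a two-parameter form of Costa's concavity of entropy power [11].

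Section II gives the model, Section III the outer bounds and Section IV the matching schemes. Section V concludes.

## II. System Model

The sources $S_1,S_2\in\mathbb R^n$ consist of i.i.d. zero-mean Gaussian pairs with unit variances and correlation $0\le\rho<1$. Write $S_1=\rho S_2+\bar\rho V$, where $\bar\rho=\sqrt{1-\rho^2}$ and $V$ is standard Gaussian and independent of $S_2$.

A code sends $X=f(S_1,S_2,W)\in\mathbb R^n$ with $\mathbb E|X|^2\le nP$. The dither $W$ is independent of the sources and known to all terminals. A receiver with noise variance $N$ observes $Y_N=X+Z_N$, where $Z_N\sim\mathcal N(0,NI)$ is independent of $(S_1,S_2,W)$. Receiver $k$ wants $S_k$ and has design noise $N_k$, with $0<N_1<N_2$.

A *scheme* is a sequence of codes, of any block lengths, for which the limits
$$\Delta_k(N)=\lim \tfrac1n\mathbb E\big|S_k-\mathbb E[S_k|Y_N,W]\big|^2$$
exist for all $N>0$. By Helly's theorem, every sequence of codes has such a subsequence. The *jump* at Receiver $k$ is
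$$J_k=\lim_{N\downarrow N_k}\Delta_k(N)-\Delta_k(N_k).$$

Split the power as $P=p+q$ with $p,q>0$, and put
$$D_1=\frac{\bar\rho^2N_1}{p+N_1},\qquad D_2=\frac{p+N_2}{P+N_2},\qquad a=\frac{\rho(p+N_1)}{\bar\rho\sqrt p},\qquad \kappa=\frac{a^2}{q}.$$
By [4, Theorem 1 and (43)], every Pareto-optimal distortion pair is either attained by uncoded transmission, which has no jumps, or equals $(D_1,D_2)$ for a split with $\kappa<1$. **We fix a split with $\kappa<1$ throughout.** For independent sources, every split qualifies.

A scheme is *optimal* if $\Delta_k(N_k)\le D_k$ for $k=1,2$. Equality then holds by [3, Theorem 1]. Finally, let $c$ be the unique root in $(a,\sqrt q)$ of
$$(p+N_2)(c-a)^2=(q-a^2)(q-c^2).\tag{1}$$

## III. Outer Bounds on Distortion

### A. Preliminaries

Logarithms are natural. Entropies and mutual informations are divided by $n$. For vectors $\|A\|^2=\mathbb E|A|^2/n$, and for matrices $\|M\|^2=\mathbb E\operatorname{tr}(MM^T)/n$. Unspecified limits and $o(1)$ terms are taken along the scheme, and $A\approx A'$ means $\|A-A'\|\to0$. We pass to subsequences freely. All information quantities and conditional laws are also conditioned on $W$, and all functions may depend on $W$.

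We may assume that each encoder is bounded. Setting $X=0$ when $|X|$ is very large changes the law of $(S_1,S_2,W,Y_N)$ arbitrarily little in total variation, uniformly in $N$. It can therefore be done without changing $\Delta_k$.

Call $A$ *white given $B$*, with variance $v>0$, if $\|A\|^2\to v$ and $h(A|B)\to\frac12\log2\pi ev$. We use four properties.

**(P1)** Talagrand's inequality [14] states that $W_2^2(\mu,\gamma)\le2vD(\mu\|\gamma)$ for $\gamma=\mathcal N(0,vI)$. So if $A$ is white given $B$, there is a coupling with $A\approx A^*$, where $A^*\sim\gamma$ is independent of $(B,W)$. Hence $\mathbb E[A|B]\approx0$. Also $\|MA\|^2=v\|M\|^2+o(1)$ for matrices $M(B)$ of uniformly bounded operator norm.

**(P2)** Let $A$ be white given $B$, and $A'$ white given $(A,B)$. Then any nonzero scalar linear combination $L$ of $A,A'$ is white given $B$. Any nonzero combination asymptotically orthogonal to $L$ is white given $(L,B)$. Indeed, the joint entropy attains its Gaussian upper bound, so both terms of the chain rule do.

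**(P3)** Let $\xi$ be white given $(A,B)$, and let $Z$ be independent Gaussian noise of fixed variance $\tau>0$. Replacing $\xi$ by the Gaussian $\xi^*$ of (P1) changes $h(A+\xi+Z|B)$ by $o(1)$. Along the segment from $\xi$ to $\xi^*$ the score has norm at most $\tau^{-1/2}$, so the change is at most $\|\xi-\xi^*\|/\sqrt\tau$. This is the Wasserstein continuity of entropy, cf. [15].

**(P4)** Suppose $\|A\|$ is bounded, $h(A|B)$ is bounded below, and $M(B)A\approx x(B)$. Then for each $\eta>0$, the expected fraction $\pi_\eta$ of singular values of $M$ exceeding $\eta$ tends to zero. To see this, note that the projection of $A$ on the corresponding right singular vectors can be predicted from $B$ with vanishing error. Compare with a Gaussian density centered at this prediction, with variance $\epsilon$ on that subspace and $1$ on its complement. This gives
$$2h(A|B)\le\log2\pi+\|A\|^2+\pi_\eta\log\epsilon+o(1)$$
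for every $\epsilon>0$, which forces $\pi_\eta\to0$.

We will sometimes *adjoin* to $W$ an observation, in independent Gaussian noise and at vanishing SNR, of a bounded-power function of the sources and $W$. This is a standard pinning device, cf. [16]. The observation carries information $o(1)$, so it preserves whiteness and limiting entropies. It cannot increase any minimum mean squared error (MMSE).

### B. Matched Pairs

We first study a single link. A *pair of power $q$* consists of a standard Gaussian vector $S$, white given $W$, and a bounded function $b$ of $(S,W)$ with $\limsup\|b\|^2\le q$. Let
$$R_t=tb+G_t,\qquad U_s=sS+G'_s,$$
where $G,G'$ are independent Brownian motions. Let $\mathcal F(t,s)$ be generated by $W$ and these paths up to times $t$ and $s$. Define
$$F(t,s)=I(S;R_t,U_s),\qquad \Phi=e^{2F}.$$
Given $\mathcal F(t,s)$, let $K_b$ and $K_S$ be the conditional covariance matrices of $b$ and $S$, and let $C=\operatorname{Cov}(b,S|\mathcal F(t,s))$. Put
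$$m=\tfrac1n\mathbb E\operatorname{tr}K_b,\quad d=\tfrac1n\mathbb E\operatorname{tr}K_S,\quad \nu_b=\|K_b-mI\|,\quad \nu_S=\|K_S-dI\|.$$
The derivative formulas for Gaussian channels [12], [13] read
$$2F_t=m,\quad 2F_s=d,\quad m_t=-\|K_b\|^2,\quad d_s=-\|K_S\|^2,\quad m_s=d_t=-\|C\|^2.\tag{2}$$
Since $h(S|R_t,U_s)=\frac12\log(2\pi e/\Phi)-o(1)$, we also have $d\ge(1-o(1))/\Phi$.

**Lemma 1.** *$\Phi$ is concave along every direction $(-x,y)$ with $x,y\ge0$.*

*Proof.* By (2),
$$\Phi_{tt}=-\Phi\nu_b^2,\qquad \Phi_{ss}=-\Phi\nu_S^2,\qquad \Phi_{ts}=\Phi(md-\|C\|^2).\tag{3}$$
Write $C=K_b^{1/2}\Theta K_S^{1/2}$ with $\Theta$ a contraction. Von Neumann's trace inequality bounds $\operatorname{tr}CC^T$ by $\sum_i\lambda_i(K_b)\lambda_i(K_S)$, with the eigenvalues in decreasing order. Cauchy–Schwarz then gives $\|C\|^2\le md+\nu_b\nu_S$. So the second derivative along $(-x,y)$ is at most $-\Phi(x\nu_b-y\nu_S)^2$. ∎

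The functions $F$ are uniformly Lipschitz. Along a subsequence, $F$ and $\Phi$ therefore converge locally uniformly to limits $\bar F$ and $\bar\Phi$. Call the pair *matched at $t_0$* if
$$\bar\Phi(t_0,s)=1+t_0q+s\quad\text{for all }s\ge0.$$
Call it *linear* if $\bar\Phi=1+tq+s$ on the whole strip $0\le t\le t_0$, $s\ge0$.

In Lemmas 2–5 the pair is matched at $t_0$. Whiteness gives $\bar\Phi(0,s)=1+s$. Concavity and the capacity bound give $\bar\Phi(t,0)=1+tq$ for $t\le t_0$. Define
$$\delta(t)=2\bar F_s(t,0+),\qquad D=\frac1{1+t_0q},\qquad j=\delta(t_0-)-D.$$
The function $\delta$ is nonincreasing and $\delta(t_0)=D$, so $j$ is the jump of the pair.

The next lemma controls exceptional eigenvalues of the conditional covariances.

**Lemma 2.** *Fix $\sigma>0$ and $0<t'<t''<t_0$. The following averages vanish if we first take the upper limit along the scheme and then let $\epsilon\to0$:*

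*(a) the average of $\|K_b\|\nu_S$ over $[t_0+\epsilon,t_0+2\epsilon]\times[\sigma,2\sigma]$;*

*(b) the average of $\|K_S\|\nu_b$ over $[t',t'']\times[\epsilon,2\epsilon]$.*

*Proof.* Consider (b). By (3), $\nu_b^2\le-\Phi_{tt}$. So $\int_{t'}^{t''}\nu_b^2\,dt$ is at most the difference between the chord slopes of $\Phi(\cdot,s)$ on $[0,t']$ and on $[t'',t_0]$. This difference is $O(\epsilon)+o(1)$, because $\bar\Phi(\cdot,0)$ is affine on $[0,t_0]$.

By (2), $\int_\epsilon^{2\epsilon}\|K_S\|^2ds$ is at most twice the difference between the chord slopes of $F(t,\cdot)$ on $[0,\epsilon]$ and on $[2\epsilon,3\epsilon]$. For $\bar F$, this difference is bounded and vanishes with $\epsilon$, since both slopes tend to the right derivative at zero.

The limiting averages of $\nu_b^2$ and $\|K_S\|^2$ are thus $O(\epsilon)$ and $o(1/\epsilon)$, and Cauchy–Schwarz proves (b). For (a), exchange $t$ and $s$ and use that $\bar\Phi(t_0,\cdot)$ is affine on $[0,3\sigma]$. ∎

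**Lemma 3.** *On the strip, $0\le\bar\Phi-(1+tq+s)\le sj/D$. In particular, the pair is linear if $j=0$. For a linear pair, we can adjoin observations to $W$ so that $b\approx\sqrt q\,OS$ for an orthogonal matrix $O(W)$.*

*Proof.* Let $\Psi=\bar\Phi-(1+tq+s)$. It vanishes at $t=0$ and at $t=t_0$, so $\Psi\ge0$ by concavity in $t$. Concavity in $s$ gives $\Psi(t,s)\le s[(1+tq)\delta(t)-1]$.

For $t<t_0$, the function $\Psi$ is concave on the segment from $(t_0,0)$ to $(t,s)$ and vanishes at its start. Hence
$$\Psi(t,s)\le\lim_{\theta\downarrow0}\theta^{-1}\Psi\big(t_0-\theta(t_0-t),\theta s\big)\le sj/D.$$

Now let the pair be linear. On a small square $[\epsilon,2\epsilon]^2$, concavity gives $\Phi_t\to q$ and $\Phi_s\to1$. So the integrals of $\Phi_{tt}$, $\Phi_{ss}$ and $\Phi_{ts}$ over the square vanish. The functions $-\Phi_{tt}$, $-\Phi_{ss}$ and $2\Phi_{ts}-\Phi_{tt}-\Phi_{ss}$ are nonnegative, so all three second derivatives vanish in $L^1$.

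Let $\epsilon\to0$ slowly. By (3), we obtain points $(t,s)\to(0,0)$ at which
$$\|K_b-qI\|\to0,\qquad \|K_S-I\|\to0,\qquad \|C\|^2\to q.$$
Adjoin $(R_t,U_s)$ at these points. The conditional means of $b$ and $S$ are then $\approx0$.

Hölder's inequality for matrices and the bound $|\sqrt x-\sqrt y|^4\le|x-y|^2$ give $\|C-\sqrt q\,\Theta\|\to0$. Thus the contraction $\Theta$ satisfies $\|\Theta\|\to1$, and so $\|\Theta-O\|\to0$ for its orthogonal polar factor $O$. Therefore
$$\|b-\sqrt q\,OS\|^2=m+qd-\tfrac{2\sqrt q}{n}\,\mathbb E\operatorname{tr}(CO^T)+o(1)\to0.\qquad∎$$

Even with a jump, the input is conditionally affine in the source above the design SNR.

**Lemma 4.** *For $t>t_0$ and $s>0$, there are an $\mathcal F(t,s)$-measurable vector $x$ and matrix $A$ with $b\approx x+AS$.*

*Proof.* Let $r(t,s)$ be the minimum of $\|b-x-AS\|^2$. It is nonincreasing in both arguments. By linear regression,
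$$r=m-\tfrac1n\mathbb E\operatorname{tr}H,\qquad H=K_S^{-1/2}C^TCK_S^{-1/2}.$$
Here $K_S$ is invertible because $S$ has a conditional density. The matrix $H$ has the same eigenvalues as $CK_S^{-1}C^T\preceq K_b$. Hence $\|C\|^2=\frac1n\mathbb E\operatorname{tr}(HK_S)\le d(m-r)+\|K_b\|\nu_S$, that is,
$$r\le m-\|C\|^2/d+\|K_b\|\nu_S/d.\tag{4}$$

To bound $m-\|C\|^2/d$, let $g$ be the density of $R_t$ given $U_s$. Starting from $R^0=R_t$, run the diffusion
$$dR^\tau=\nabla\log g(R^\tau)\,d\tau+\sqrt2\,dG''_\tau$$
with a fresh Brownian motion. Since $b$ is bounded, the drift is smooth with bounded derivatives. Given $U_s$, the diffusion is stationary and reversible. We use two standard facts about it [17], the Dirichlet form bound and de Bruijn's identity:
$$\|\phi(R^\tau)-\phi(R^0)\|^2\le2\tau\|\nabla\phi\|^2,$$
$$\frac{d}{d\tau}h(S|R^\tau,U_s)=\mathcal J(R^\tau|S,U_s)-\mathcal J(R^\tau|U_s).$$
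Here $\mathcal J$ is Fisher information divided by $n$.

First take $\phi(y)=\mathbb E[S|R_t=y,U_s]$, whose Jacobian is $C^T$. Then $\|S-\phi(R^\tau)\|^2\le d+2\tau\|C\|^2$, so
$$h(S|R^\tau,U_s)\le\tfrac12\log2\pi ed+\tau\|C\|^2/d.$$

Next take $\phi(y)=y$, which gives $\|R^\tau-tb\|\le\sqrt t+\sqrt{2\tau}$. By the Cramér–Rao inequality, $\mathcal J(R^\tau|S,U_s)\ge(\sqrt t+\sqrt{2\tau})^{-2}$. By stationarity, $\mathcal J(R^\tau|U_s)=1/t-m$. Hence
$$h(S|R^\tau,U_s)\ge\tfrac12\log(2\pi e/\Phi)-o(1)+\tau\big(m-O(\sqrt\tau)\big).$$
Comparing the two bounds,
$$m-\frac{\|C\|^2}{d}\le\frac{\log(\Phi d)+o(1)}{2\tau}+O(\sqrt\tau).$$

On the rectangle of Lemma 2(a), (2) gives $\Phi d\le e^{2\epsilon\|b\|^2}\Phi_s(t_0,s)$, and $\Phi_s(t_0,s)\to1$ uniformly. With $\tau=\sqrt\epsilon$, the right side above is at most $O(\epsilon^{1/4})+o(1)$. Also, $d$ is bounded away from zero there. By (4) and Lemma 2(a), the limiting average of $r$ over the rectangle vanishes as $\epsilon\to0$. Monotonicity now gives $r(t,2\sigma)\to0$ for all $t>t_0$ and $\sigma>0$. ∎

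**Lemma 5.** *Let $0\le a<\sqrt q$. Suppose $b\approx x(B)+aO(B)S$, where $O(B)$ is orthogonal and $I(S;B)$ is bounded. Let $c\in(a,\sqrt q)$ solve $(c-a)^2=t_0(q-a^2)(q-c^2)$. Then*
$$\delta(t)\ge d_*(t):=1-\frac{c^2t}{1+tq},\qquad 0<t<t_0.$$

*Proof.* **Step 1: the gain just above $t_0$ is at most $a$.** Fix $s>0$, $\eta>0$ and $u>u'>t_0$. Take the Brownian motions independent of $(S,W,B)$. Lemma 4 at $(u',s)$ gives $b\approx x'+A'S$, so $(A'-aO)S\approx x-x'$.

The entropy $h(S|B,R_{u'},U_s)$ is bounded below. By (P4) and Weyl's inequality, a vanishing expected fraction of the singular values of $A'$ exceeds $a+\eta$. The projection of $b$ on the corresponding left singular vectors can be estimated from $R_u-R_{u'}$. The normalized squared error is that fraction divided by $u-u'$, so it vanishes.

Now let $u\downarrow t_0$ and $\eta\downarrow0$ slowly along the scheme, and put $\mathcal G=\mathcal F(u,s)$. We obtain $\mathcal G$-measurable $x$ and $A$ with
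$$b\approx x+AS,\qquad A^TA\preceq a^2I.\tag{5}$$
Let $E=S-\mathbb E[S|\mathcal F(t_0,s)]$. Because the pair is matched and $u\to t_0$, the vector $E$ is white given $\mathcal G$. Its variance is $D_s=1/(1+t_0q+s)\ge D-s$.

**Step 2: a bound on $C$ below $t_0$.** Fix $t<t_0$, and put
$$\theta=t_0-t,\quad m_*=\frac q{1+tq},\quad \gamma_*=\frac c{1+tq},\quad \lambda=\frac{c-a}{q-a^2},\quad \ell=\frac{\lambda+\theta\gamma_*}{1+\theta m_*}.$$
Note that $a\lambda<1$, and that $\ell$ stays between positive constants as $t$ varies. We have the identity
$$d_*-2\ell\gamma_*+m_*\ell^2+\frac{(\ell-\lambda)^2}\theta=1-c^2t_0D-2\lambda cD+\lambda^2qD=D(1-a\lambda)^2.\tag{6}$$
The first two expressions both equal $\operatorname{Var}(S-\lambda b|R_{t_0})$ for scalar jointly Gaussian $S,b$ with variances $1,q$ and covariance $c$. The last equality is the equation defining $c$.

Fix $\eta\in(0,1)$ and $L>0$. At the point $(t,s)$, let $\Pi_b$ project on the eigenvectors of $K_b$ with eigenvalue at most $m+\eta$. Let $\Pi_S$ project on those of $K_S$ with eigenvalue at most $L$. Put $\tilde C=\Pi_bC\Pi_S$ and $\gamma=\|\tilde C\|$.

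From $C=K_b^{1/2}\Theta K_S^{1/2}$, the operator norm of $\tilde C$ is at most $\sqrt{(m+\eta)L}$, and $\gamma^2\le m+\eta$. The same factorization gives
$$\begin{aligned}\|C\|^2-\gamma^2&=\|(I-\Pi_b)C\|^2+\|\Pi_bC(I-\Pi_S)\|^2\\&\le(1+m/\eta)\,\nu_b\|K_S\|+(m+\eta)\|K_S\|^2/L.\end{aligned}\tag{7}$$
Here we used $y\le(1+m/\eta)(y-m)$ for $y>m+\eta$, and $y\le y^2/L$ for $y>L$.

Suppose $\gamma\ge\gamma_*$. Then $\Gamma=\tilde C/\gamma$ has bounded operator norm, and $\|\Gamma\|=1$. Let $\tilde S,\tilde b$ be $S,b$ minus their conditional means given $\mathcal F(t,s)$, and set
$$Q=\tilde S-\ell\,\Gamma^T\tilde b-\frac{\ell-\lambda}\theta\,\Gamma^T(G_{t_0}-G_t).$$
Expanding the square,
$$\|Q\|^2\le d-2\ell\gamma+(m+\eta)\ell^2+(\ell-\lambda)^2/\theta.$$

On the other hand, $G_{t_0}-G_t=R_{t_0}-R_t-\theta b$. So $Q$ differs from $S-\lambda\Gamma^Tb$ by a $\mathcal G$-measurable vector. By (5) and (P1),
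$$\|Q\|\ge\|(I-\lambda\Gamma^TA)E\|-o(1)\ge\sqrt{D_s}\,(1-a\lambda)-o(1).$$
Linear estimation gives $m\le m_*+o(1)$. Combining the two bounds on $\|Q\|$ and subtracting (6),
$$2\ell(\gamma-\gamma_*)\le d-d_*+\eta\ell^2+s+o(1).$$
Thus, whether or not $\gamma\ge\gamma_*$,
$$\gamma^2\le\gamma_*^2+O(\eta+s)+o(1)\quad\text{whenever } d<d_*.\tag{8}$$
The implied constant depends only on $a,q,t_0$.

**Step 3: integration.** We have $d_*'=-\gamma_*^2$ and $d_t=-\|C\|^2$. So, almost everywhere, $(d_*-d)^+$ has $t$-derivative $(\|C\|^2-\gamma_*^2)\mathbf 1\{d<d_*\}$. At $t=t'$ its value is at most $qt'+s+o(1)$, because $\bar\Phi\le(1+t'q)(1+s)$.

Integrate from $t'$ to $t''<t_0$, insert (7) and (8), and average over $s\in[\epsilon,2\epsilon]$. Take the limit along the scheme. Since $\gamma$ is bounded, the pointwise $o(1)$ in (8) contributes nothing. Then let $L\to\infty$, $\epsilon\to0$, $\eta\to0$ and $t'\to0$, in that order.

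The last term of (7) vanishes because $\int_0^\infty\|K_S\|^2ds\le1$. The other term vanishes by Lemma 2(b). By concavity, the limiting average of $d(t'',s)$ is at most $\delta(t'')$. Hence $\delta(t'')\ge d_*(t'')$. ∎

### C. The Broadcast Channel

Equality in the outer bound of [2], [3] splits any optimal scheme into two matched pairs. Write $Y=Y_{N_1}$. For $N>N_1$, realize $Y_N$ as $Y$ plus independent noise.

**Lemma 6.** *For an optimal scheme, after adjoining an observation to $W$, there is a bounded $b=b(S_2)$ with the following properties.*

*(i) $Y-b$ is white given $S_2$, with variance $p+N_1$.*

*(ii) $I(S_1;S_2|Y)\to0$. The MMSE of $S_1$ given $Y$ tends to $D_1$, with or without knowledge of $S_2$.*

*(iii) With $(S_2,W)$ in the role of $W$, the pair $(V,X-b)$ has power $p$ and is matched at $1/N_1$. Its function $\delta_1$ satisfies $\delta_1(1/N)\le\Delta_1(N)/\bar\rho^2$.*

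*(iv) The pair $(S_2,b)$ has power $q$ and is matched at $1/(p+N_2)$. Its function $\delta_2$ satisfies $\delta_2(1/(p+N))\le\Delta_2(N)$ for $N>N_1$.*

*Proof.* Let $\varphi(t)=\exp\big(2I(V;Y_{1/t}|S_2)\big)$. It is concave by Lemma 1. Also $\varphi(0)=1$ and $h(Y_N|S_2)=\frac12\log\big(2\pi eN\varphi(1/N)\big)$.

The rate distortion bound for $V$ gives $\varphi(1/N_1)\ge1+p/N_1-o(1)$. The rate distortion bound for $S_2$, together with $h(Y_{N_2})\le\frac12\log2\pi e(P+N_2)$, gives $\varphi(1/N_2)\le1+p/N_2+o(1)$. Since $0<1/N_2<1/N_1$, concavity forces $\varphi(t)\to1+tp$ on $[0,1/N_1]$.

All these bounds are therefore tight. The error in estimating $V$ is white given $(Y,S_2)$, with variance $D_1/\bar\rho^2$. The error in estimating $S_2$ is white given $Y_{N_2}$, with variance $D_2$. Since $h(S_1|Y)\le\frac12\log2\pi eD_1+o(1)$, part (ii) follows.

By (2), the MMSE of $X$ given $(S_2,Y_{1/t})$ tends to $p/(1+tp)$ for $0<t<1/N_1$. Adjoin such an observation of $X$, with fresh noise and with $t\to0$ slowly. Put $b=\mathbb E[X|S_2,W]$. Then $\|X-b\|^2\to p$ and $\limsup\|b\|^2\le q$, and (i) follows.

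For the pair in (iii), $F(1/N,s)=I(V;Y_N,U_s|S_2)$. For the pair in (iv), apply (P3) with $\xi=Y-b$ to the two entropies in
$$I(S_2;Y_N,U_s)=I(S_2;U_s)+h(Y_N|U_s)-h(Y_N|S_2).$$
This gives $F(1/(p+N),s)=I(S_2;Y_N,U_s)+o(1)$ for $N>N_1$.

In both cases, the information added by $U_s$ is at most $\frac12\log(1+s\cdot\mathrm{MMSE})$. At the design noise the error is white, so this bound is asymptotically tight by (P2). These two facts give (iii) and (iv). ∎

**Theorem 1.** *If an optimal scheme has $J_2=0$, then for all $N>N_1$,*
$$\Delta_1(N)\ge1-\frac{\rho^2(P+N_1)^2}{q(P+N)}.\tag{9}$$
*In particular, $J_1\ge(1-\kappa)\bar\rho^2p/(p+N_1)>0$.*

*Proof.* By Lemmas 6(iv) and 3, we may assume $b\approx\sqrt q\,O(W)S_2$. Multiplying the input and the noise by $O^T$, we may take $O=I$.

Put $v=P+N_1$ and $\lambda=\rho/\sqrt q$. By Lemma 6(i) and (P2), $Y$ is white with variance $v$, and $\zeta=(v/\sqrt q)S_2-Y$ is white given $Y$. Call its variance $\tau_0$. By Lemma 6(ii), $\zeta$ is also white given $(Y,S_1)$. Thus $S_2$ acts as a noisy copy of $Y$. We compare it with another noisy copy, built from $Y_N$.

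Let $\theta=v/(P+N)<1$ and $Y^{(0)}=Y$. Form $\tilde Y^{(i)}=Y^{(i)}+Z^{(i)}$ with fresh Gaussian noise of variance $N-N_1$. Then draw $Y^{(i+1)}$ from the conditional law of $Y$ given $Y_N=\tilde Y^{(i)}$.

By (P2) and the Markov property, $Y^{(i+1)}-\theta\tilde Y^{(i)}$ is white given $S_1$ and the earlier variables of the chain. Repeated use of (P2) gives
$$T:=\theta^{-k}\tilde Y^{(k)}=Y+\xi+\theta^{-k}Z^{(k)},$$
where $\xi$ is white given $(Y,S_1)$. The limiting variance of $T-Y$ is $\tau=v(\theta^{-2k-1}-1)$. Fix $k\ge1$ with $\tau>\tau_0$.

Let $Z'$ be independent Gaussian noise of variance $\tau-\tau_0$, and put
$$T'=Y+\zeta+Z'=(v/\sqrt q)S_2+Z'.$$
Applying (P3) to both $\xi$ and $\zeta$ shows that $h(T|S_1)=h(T'|S_1)+o(1)$. The vector $T'-\lambda vS_1$ is white given $S_1$, and $T-\lambda vS_1$ has the same limiting norm. So $T-\lambda vS_1$ is white given $S_1$ as well. By (P2) and (P1),
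$$\mathbb E[S_1|T]\approx\frac{\lambda v}{v+\tau}T,\qquad \mathbb E[Y|T]\approx\frac v{v+\tau}T.$$
Hence $u=\mathbb E[S_1|Y]-\lambda Y$ satisfies $\mathbb E[u|T]\approx0$.

On functions of $Y$, the operator $\mathcal K\phi=\mathbb E\big[\mathbb E[\phi|Y_N]\,\big|\,Y\big]$ is self-adjoint and positive. By construction, $\langle u,\mathcal K^{2k+1}u\rangle=\|\mathbb E[u|T]\|^2\to0$. Jensen's inequality for the spectral measure of $u$ gives
$$\|\mathbb E[u|Y_N]\|^{4k+2}=\langle u,\mathcal Ku\rangle^{2k+1}\le\|u\|^{4k}\langle u,\mathcal K^{2k+1}u\rangle\to0.$$
Therefore $\mathbb E[S_1|Y_N]\approx\lambda\,\mathbb E[Y|Y_N]\approx\lambda\theta Y_N$, and the MMSE tends to $1-\lambda^2v^2/(P+N)$. Removing the adjoined observations can only increase the MMSE, which proves (9). Let $N\downarrow N_1$ and subtract $D_1$ to bound $J_1$. ∎

**Theorem 2.** *If an optimal scheme has $J_1=0$, then for all $N>N_2$, with $c$ given by (1),*
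$$\Delta_2(N)\ge1-\frac{c^2}{P+N}.\tag{10}$$
*In particular, $J_2\ge(q-c^2)/(P+N_2)>0$.*

*Proof.* By Lemmas 6(iii) and 3, the pair $(V,X-b)$ is linear. This is the only consequence of $J_1=0$ that we use. After adjoining observations, $X\approx b(S_2)+\sqrt p\,O(S_2)V$ with $O(S_2)$ orthogonal.

The estimator
$$\rho S_2+\frac{\bar\rho\sqrt p}{p+N_1}\,O(S_2)^T(Y-b)$$
of $S_1$ has error tending to $D_1$. By Lemma 6(ii) and orthogonality, both this estimator and $\mathbb E[S_1|Y]$ are $\approx\mathbb E[S_1|Y,S_2]$. After rescaling, there is a function $g$ with
$$aS_2+O(S_2)^T\big(Y-b(S_2)\big)\approx g(Y).\tag{11}$$

We now replace $O(S_2)$ by a matrix that carries bounded information about $S_2$. Let $Y'$ be a conditionally independent copy of $Y$ given $S_2$. Draw $S'$ from the conditional law of $S_2$ given $Y'$, using fresh randomness.

Both $(S_2,Y')$ and $(S',Y')$ satisfy (11). Subtracting, $(O(S_2)-O(S'))^TY'$ is $\approx$ a function of $(S_2,S')$. Moreover,
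$$h(Y'|S_2,S')\ge h(Y'|S_2)-I(Y';S')$$
is bounded below. The matrix difference has operator norm at most $2$, so (P4) gives $\|O(S_2)-O(S')\|\to0$.

The vector $Y-b$ is white given $(S_2,S')$. By (P1), we may therefore replace $O(S_2)$ by $O(S')$ in (11). This yields
$$b\approx Y-O(S')g(Y)+aO(S')S_2.$$
The variable $B=(Y,S')$ satisfies $I(S_2;B)\le2I(S_2;Y)$, which is bounded. Lemma 5 applies to $(S_2,b)$ with $t_0=1/(p+N_2)$ and gives
$$\delta_2(t)\ge1-\frac{c^2t}{1+tq},\qquad 0<t<t_0.\tag{12}$$
Put $t=1/(p+N)$ and use Lemma 6(iv). ∎

The two jumps cannot even be made small together.

**Theorem 3.** *There is $J_0>0$, depending only on $(\rho,p,q,N_1,N_2)$, such that every optimal scheme has $J_1+J_2\ge J_0$.*

*Moreover, for each $\epsilon>0$ there is $\epsilon'>0$ with the following property. If a code of any block length has distortions at most $D_k+\epsilon'$ at noise $N_k$, for $k=1,2$, then its distortions at noise levels $N_k+\epsilon$ sum to at least $D_1+D_2+J_0/2$.*

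*Proof.* Suppose there are optimal schemes with $J_1+J_2\to0$. Apply Lemma 6 to each, and select from each a code far enough along the sequence, together with its $b$ and its enlarged $W$. The selected codes form an optimal scheme satisfying the conclusions of Lemma 6. By the bound in Lemma 3, both of its pairs are linear.

Linearity of $(V,X-b)$ gives (12). Linearity of $(S_2,b)$ gives $\delta_2(t)=1-qt/(1+tq)$. These contradict each other because $c^2<q$.

If the second claim failed, codes violating it with $\epsilon'\to0$ would yield an optimal scheme with $J_1+J_2\le J_0/2$. ∎

For independent sources the bounds take a simple form.

**Corollary 1.** *Let $\rho=0$, and consider an optimal scheme. If $J_2=0$, then $\Delta_1(N)=1$ for all $N>N_1$. If $J_1=0$, then $J_2\ge D_2(1-D_2)$.*

*Proof.* Here $a=0$, and (1) gives $c^2=q(1-D_2)$. Substitute in Theorems 1 and 2, using $q/(P+N_2)=1-D_2$. ∎

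## IV. Achievable Distortions

Both bounds are met by schemes of known type, with a linear estimator used beyond the threshold.

### A. No Threshold at the Weak Receiver

The scheme below is a modulo-lattice version, in the manner of [6], of the scheme in [5, Section IV-A]. For $\rho=0$ it reduces to the scheme of [3].

We use the lattices $\Lambda$ of [6, Proposition 1], scaled to have second moment $p'$ per dimension. They have covering radius $O(\sqrt n)$ and the following property. Consider a fixed linear combination of an i.i.d. Gaussian vector and an independent vector uniform on the Voronoi cell. If its power is less than $p'$, it lies in the cell with probability tending to one.

**Theorem 4.** *Some optimal scheme has $J_2=0$ and meets (9) with equality for all $N>N_1$.*

*Proof.* Put $p'=(1-\kappa)p$, $\mu=p'/(p'+N_1)$ and $\lambda=\rho/\sqrt q$. Let $W$ be uniform on the Voronoi cell. Send $X=X_a+X_d$, where
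$$X_a=\sqrt q\,S_2+\sqrt{\kappa p}\,V,\qquad X_d=[\beta S_1-\mu X_a+W]\bmod\Lambda.$$
The vector $X_d$ is uniform on the cell and independent of the sources, so $X$ has power $P$.

The per-symbol covariances of $X$ with $S_2$ and $S_1$ are $\sqrt q$ and $\lambda(P+N_1)$. At every $N$, linear estimation therefore achieves $(p+N)/(P+N)$ for $S_2$, and the right side of (9) for $S_1$. It remains to achieve $D_1$ at $N_1$.

Put $E_1=S_1-\lambda Y$ and $E_2=\mu Z_{N_1}-(1-\mu)X_d$. These vectors are orthogonal, with
$$\|E_1\|^2=\bar\rho^2\,\frac{p'+N_1}{p+N_1},\qquad \|E_2\|^2=(1-\mu)p'.$$
Receiver 1 computes
$$[(\mu-\beta\lambda)Y-W]\bmod\Lambda=[\beta E_1+E_2]\bmod\Lambda.$$
If $\beta^2\|E_1\|^2<\mu p'$, the result equals $\beta E_1+E_2$ with probability tending to one. Failures contribute vanishing distortion, by the bound on the covering radius.

The receiver estimates $E_1$ linearly and adds $\lambda Y$. As $\beta^2\|E_1\|^2$ increases slowly to $\mu p'$, the distortion tends to $(1-\mu)\|E_1\|^2=D_1$. ∎

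### B. No Threshold at the Strong Receiver

**Theorem 5.** *Some optimal scheme has $J_1=0$ and meets (10) with equality for all $N>N_2$.*

*Proof.* In our notation, the scheme of [4, Theorem 5 and Proposition 8] sends
$$X=\sqrt p\,V+aS_2+X_d.$$
Here $X_d$ is a quantization of $S_2$ with test channel $X_d=\tilde\gamma(S_2+U)$, where $U$ is independent Gaussian noise of variance $(p+N_2)/(q-a^2)$. The gain $\tilde\gamma>0$ meets the power constraint with equality. It is shown there that $X_d$ can be decoded at noise $N_2$, and that linear estimation from $(X_d,Y_{N_k})$ achieves $(D_1,D_2)$.

For $N_1\le N\le N_2$, Receiver 1 can still decode $X_d$. The same linear estimator then has distortion $D_1+O(N-N_1)$, so $J_1=0$.

The power constraint reads
$$(a+\tilde\gamma)^2+\tilde\gamma^2\,\frac{p+N_2}{q-a^2}=q.$$
This is (1) with $c=a+\tilde\gamma$. The per-symbol covariance of $X$ and $S_2$ thus tends to $c$, and the estimator $cY_N/(P+N)$ attains (10). ∎

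## V. Conclusions

For two Gaussian sources on a bandwidth-matched Gaussian broadcast channel with $N_1<N_2$, a Pareto-optimal point can be reached with no threshold exactly when uncoded transmission reaches it. At every other such point, the designer may spare one receiver. The best distortion of the other beyond its design noise is then given by (9) or (10).

The constant $J_0$ in Theorem 3 comes from a compactness argument and is not explicit. Natural next steps are to find the full trade-off when both jumps are positive, and to treat more than two receivers.
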